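# A short convergence proof for alternating SMO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pechyony, Izmailov, Vashist and Vapnik [8] proposed *alternating SMO* (aSMO) for training SVM+, and showed that it reaches any prescribed accuracy in finitely many iterations. Their result combines a general theorem of Bordes et al. [2] with a proposition about the search directions of aSMO. We prove both statements from one observation: if a point is an average of vertices, then any step available at one of these vertices is available at the point, scaled by the weight of the vertex. The proof needs no induction, no continuity of the maximal step length and no convergent subsequences. It also bounds the error linearly in the two tolerances of the algorithm.

## 1 Introduction

Vapnik and Vashist [13] studied learning problems in which every training example carries extra features that are missing at test time. Their classifier, SVM+, is trained by solving

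$$
(1.1)\qquad \max_{\alpha,\beta}\ D(\alpha,\beta)=\sum_{i=1}^n\alpha_i-\frac12\sum_{i,j=1}^n\alpha_i\alpha_jy_iy_jK_{ij}-\frac1{2\gamma}\sum_{i,j=1}^n(\alpha_i+\beta_i-C)(\alpha_j+\beta_j-C)K^*_{ij}
$$

$$
(1.2)\qquad \text{s.t.}\quad \sum_{i=1}^n(\alpha_i+\beta_i)=nC,\qquad \sum_{i=1}^n y_i\alpha_i=0,\qquad \alpha,\beta\ge0 .
$$

Here $y_i=\pm1$ are the labels, $C,\gamma>0$, and the kernel matrices $K,K^*$ are positive semidefinite.

Pechyony et al. [8] adapted Platt's SMO [9] to this problem. Their algorithm, aSMO, changes two or three variables at a time. Their main theoretical result says that, with positive tolerances $\tau$ and $\kappa$, aSMO stops, and that its output approaches the optimum as $\tau,\kappa\to0$. It has two ingredients. Theorem 5.1 of [8], quoted from Bordes et al. [2], gives convergence whenever the search directions form a *finite witness family*. Proposition 5.1 of [8], whose proof is deferred to a longer version, says that the directions of aSMO form such a family.

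The argument of [2] shows that the domain is a polytope by intersecting polyhedral cones, establishes continuity of the maximal step length, and then studies accumulation points of approximate solutions.¹ The standard way to verify a witness property is to remove one sparse direction at a time and induct on the support, as in Rockafellar's conformal decomposition [10]. List and Simon [5] obtain rates for quadratic programs with several equality constraints, using particular working set selections. López and Dorronsoro [6] give a simplified convergence proof for ordinary SMO on separable samples.

In this paper we prove both ingredients in full generality by writing the current point as an average of vertices. A vertex of large weight contributes little to the error, because the stopping test applies to all of its directions. A vertex of small weight contributes little because its weight is small. This replaces the continuity and limit arguments. For SVM+ the average is given by an explicit formula, and the search directions can be read off from differences of vertices. This replaces the induction.

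Using the weight of a vertex as a safe step length is an old idea. It underlies the algorithm of Mitchell, Dem'yanov and Malozemov [7] and the pairwise Frank–Wolfe method (see Lacoste-Julien and Jaggi [4]). We use it only in the analysis, since aSMO never computes the weights. The fact that a finite witness family forces a polytope, and the fixed-gain argument for termination, go back to [2]. Both are proved below.

Sec. 2 fixes the notation and Sec. 3 recalls the algorithms. Sec. 4 contains the proofs. Sec. 5, which they do not use, shows that the assumption $\kappa>0$ cannot be dropped. Sec. 6 concludes.

¹ This description of the appendix of [2] is from recollection, and we have not seen the longer version of [8]. No result of either is used in our proofs.

## 2 Definitions

Let $\mathcal F\subset\mathbb R^m$ be nonempty, compact and convex. Let $f:\mathbb R^m\to\mathbb R$ be concave and continuously differentiable. (A differentiable concave function on $\mathbb R^m$ always has a continuous gradient [11, Cor. 25.5.1].) We write $f^*$ for the maximum of $f$ over $\mathcal F$, and $\mathcal F^*$ for the set of maximizers.

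**DEFINITION 2.1.** For $\mathbf x\in\mathcal F$ and $\mathbf u\ne0$, let $\psi(\mathbf x,\mathbf u)=\max\{\lambda\ge0:\mathbf x+\lambda\mathbf u\in\mathcal F\}$. The direction $\mathbf u$ is *feasible* at $\mathbf x$ if $\psi(\mathbf x,\mathbf u)>0$. For a set $\mathcal U$ of directions, $\mathcal U(\mathbf x)$ denotes those that are feasible at $\mathbf x$.

**DEFINITION 2.2.** ([2]) A finite set $\mathcal U$ of directions is a *finite witness family* for $\mathcal F$ if, for all $\mathbf x,\mathbf z\in\mathcal F$, the vector $\mathbf z-\mathbf x$ is a nonnegative combination of members of $\mathcal U(\mathbf x)$.

This agrees with the definition in [8], because the feasible directions at $\mathbf x$ are the positive multiples of the nonzero vectors $\mathbf z-\mathbf x$ with $\mathbf z\in\mathcal F$.

Our basic observation is that if $\mathbf x=\sum_{\mathbf v}a_{\mathbf v}\mathbf v$ is a convex combination of points of $\mathcal F$, then

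$$
(2.3)\qquad \psi(\mathbf x,\mathbf u)\ \ge\ a_{\mathbf v}\,\psi(\mathbf v,\mathbf u)\qquad\text{for each }\mathbf v .
$$

Indeed, replacing $\mathbf v$ by $\mathbf v+\psi(\mathbf v,\mathbf u)\mathbf u$ in the combination gives another point of $\mathcal F$.

## 3 Review of alternating SMO

Given $\mathcal U$, call $\mathbf u\in\mathcal U$ *$(\tau,\kappa)$-violating* at $\mathbf x$ if $\nabla f(\mathbf x)^T\mathbf u>\tau$ and $\psi(\mathbf x,\mathbf u)>\kappa$. A *line search* along $\mathbf u$ replaces $\mathbf x$ by a maximizer of $f$ on $\mathcal F\cap(\mathbf x+\mathbb R\mathbf u)$.

> **Algorithm 1** (Direction search of [2]; Alg. 2 in [8]).
> Start from any $\mathbf x\in\mathcal F$. While there is a $(\tau,\kappa)$-violating direction at $\mathbf x$, choose any such direction and perform a line search along it. Output $\mathbf x$.

For SVM+ we take $\mathbf x=(\alpha,\beta)\in\mathbb R^{2n}$ and $f=D$, and $\mathcal F$ is given by (1.2). Split the coordinates into three blocks,

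$$
P=\{i\le n:y_i=1\},\qquad N=\{i\le n:y_i=-1\},\qquad B=\{n+1,\dots,2n\}.
$$

The letters $p,q,b$ will range over $P,N,B$ respectively, and $\mathbf e_i$ is the $i$th unit vector. The set $\mathcal U_+$ of aSMO directions consists of

$$
\mathbf e_i-\mathbf e_j\quad(i\ne j\text{ in the same block})\qquad\text{and}\qquad\pm(\mathbf e_p+\mathbf e_q-2\mathbf e_b).
$$

Thus $\mathcal U_+(\mathbf x)$ is the set $I_1\cup I_2\cup I_3$ of [8]. These directions preserve both equalities in (1.2), so

$$
(3.4)\qquad \psi(\mathbf x,\mathbf u)=\min_{i:\,u_i<0}\ x_i/|u_i| .
$$

Call $\mathbf u\in\mathcal U_+$ *eligible* at $\mathbf x$ if $\nabla D(\mathbf x)^T\mathbf u>\tau$ and $x_i>\kappa$ whenever $u_i<0$. The version of aSMO analyzed in [8] performs line searches along eligible directions until none is left. It chooses among them by a second-order rule, but our proof allows any choice. Since $|u_i|\in\{1,2\}$ in (3.4),

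$$
(3.5)\qquad (\tau,\kappa)\text{-violating}\ \Longrightarrow\ \text{eligible}\ \Longrightarrow\ (\tau,\kappa/2)\text{-violating}.
$$

## 4 Convergence results

**THEOREM 4.1.** *Let $\mathcal U$ be a finite witness family for $\mathcal F$.*

*(a) For $\tau,\kappa>0$, every sequence of line searches along $(\tau,\kappa)$-violating directions is finite. In particular, Alg. 1 stops.*

*(b) There are constants $A,M$, depending only on $f,\mathcal F,\mathcal U$, such that for all $\tau,\kappa\ge0$, every $\mathbf x\in\mathcal F$ with no $(\tau,\kappa)$-violating direction satisfies*

$$
f^*-f(\mathbf x)\le A\tau+M\kappa .
$$

*(c) The distance from such points $\mathbf x$ to $\mathcal F^*$ tends to zero uniformly as $\tau,\kappa\to0$.*

If the maximizer $\mathbf x^*$ is unique, (c) says that the output of Alg. 1 tends to $\mathbf x^*$, which is the wording of [8]. With several maximizers that wording has to be read as (c): for constant $f$, for example, the algorithm returns its starting point.

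*Proof.* (a) The gradient is uniformly continuous on $\mathcal F$ and $\mathcal U$ is finite. So there is $\eta\in(0,\kappa]$ such that, for every $\mathbf u\in\mathcal U$, a move by $\lambda\mathbf u$ within $\mathcal F$ with $0\le\lambda\le\eta$ changes $\nabla f^T\mathbf u$ by at most $\tau/2$. If $\mathbf u$ is violating, the move by $\eta\mathbf u$ stays in $\mathcal F$ and increases $f$ by at least $\eta\tau/2$. The line search gains at least as much, and $f$ is bounded on $\mathcal F$.

(b) *Step 1: $\mathcal F$ is the convex hull of a finite set $V$.* By Minkowski's theorem, a compact convex subset of $\mathbb R^m$ is the convex hull of its extreme points [11, Cor. 18.5.1]. Suppose that two extreme points satisfy $\mathcal U(\mathbf v)=\mathcal U(\mathbf w)$. Then $\mathbf v-\mathbf w$ is a nonnegative combination of members of $\mathcal U(\mathbf w)$, all of which are feasible at $\mathbf v$. By convexity, $\mathbf v+\varepsilon(\mathbf v-\mathbf w)\in\mathcal F$ for some $\varepsilon>0$. Since $\mathbf v$ is extreme, this forces $\mathbf v=\mathbf w$. Hence there are at most $2^{|\mathcal U|}$ extreme points.

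*Step 2: averaging over $V$.* Fix $\mathbf x^*\in\mathcal F^*$, and for each $\mathbf v\in V$ fix a representation

$$
(4.6)\qquad \mathbf x^*-\mathbf v=\sum_{\mathbf u\in\mathcal U(\mathbf v)}c_{\mathbf v\mathbf u}\,\mathbf u,\qquad c_{\mathbf v\mathbf u}\ge0 .
$$

Since $V$ and $\mathcal U$ are finite and $\mathcal F$ is compact, there are $A,G\ge0$ and $\delta>0$ such that, for every $\mathbf v\in V$,

$$
\sum_{\mathbf u}c_{\mathbf v\mathbf u}\le A,\qquad \max_{\mathbf z\in\mathcal F}\nabla f(\mathbf z)^T(\mathbf x^*-\mathbf v)\le G,\qquad \psi(\mathbf v,\mathbf u)\ge\delta\ \text{ for all }\mathbf u\in\mathcal U(\mathbf v).
$$

Let $\mathbf x$ have no violating direction. Write it as a convex combination $\sum_{\mathbf v\in V}a_{\mathbf v}\mathbf v$ and put $\mathbf g=\nabla f(\mathbf x)$. By concavity,

$$
f^*-f(\mathbf x)\ \le\ \mathbf g^T(\mathbf x^*-\mathbf x)\ =\ \sum_{\mathbf v\in V}a_{\mathbf v}\,\mathbf g^T(\mathbf x^*-\mathbf v).
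$$

If $a_{\mathbf v}\le\kappa/\delta$, the term of $\mathbf v$ is at most $G\kappa/\delta$. If $a_{\mathbf v}>\kappa/\delta$, then by (2.3) every $\mathbf u\in\mathcal U(\mathbf v)$ has $\psi(\mathbf x,\mathbf u)>\kappa$, and therefore $\mathbf g^T\mathbf u\le\tau$. By (4.6), the term is then at most $a_{\mathbf v}A\tau$. Summing over $\mathbf v$ gives (b) with $M=|V|G/\delta$.

(c) Let $\varepsilon>0$. The points of $\mathcal F$ at distance at least $\varepsilon$ from $\mathcal F^*$ form a compact set, on which $f^*-f$ is bounded below by a positive constant. By (b), $\mathbf x$ lies outside this set once $\tau$ and $\kappa$ are small enough. ∎

For SVM+ the set $V$ can be written down, so even Step 1 is unnecessary.

**PROPOSITION 4.1.** *The aSMO directions $\mathcal U_+$ form a finite witness family for the domain (1.2).*

*Proof.* Put $T=nC/2$, and let $V\subset\mathcal F$ consist of all the points $T(\mathbf e_p+\mathbf e_q)$ and $2T\mathbf e_b$. For $\mathbf x\in\mathcal F$ let $S=\sum_px_p=\sum_qx_q$, so that $\sum_bx_b=2T-2S$. Then

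$$
(4.7)\qquad \mathbf x=\sum_{p,q}\frac{x_px_q}{ST}\cdot T(\mathbf e_p+\mathbf e_q)+\sum_b\frac{x_b}{2T}\cdot2T\mathbf e_b ,
$$

where the first sum is omitted if $S=0$. The weights add up to $S/T+(T-S)/T=1$. So $\mathcal F$ is the convex hull of $V$.

For $\mathbf v,\mathbf w\in V$, the vector $(\mathbf w-\mathbf v)/T$ has one of the forms

$$
(\mathbf e_{p'}-\mathbf e_p)+(\mathbf e_{q'}-\mathbf e_q),\qquad 2(\mathbf e_{b'}-\mathbf e_b),\qquad \pm(\mathbf e_p+\mathbf e_q-2\mathbf e_b).
$$

After dropping zero terms, it is a sum of at most two members of $\mathcal U_+$. Each of them is negative only where $\mathbf v$ is positive, and so lies in $\mathcal U_+(\mathbf v)$. Averaging over $\mathbf w$ shows that, for every $\mathbf z\in\mathcal F$, the vector $\mathbf z-\mathbf v$ is a nonnegative combination of members of $\mathcal U_+(\mathbf v)$, with coefficient sum at most $2T$.

Finally, write $\mathbf x=\sum a_{\mathbf v}\mathbf v$ as in (4.7). Then $\mathbf z-\mathbf x=\sum a_{\mathbf v}(\mathbf z-\mathbf v)$, and (2.3) gives $\mathcal U_+(\mathbf v)\subseteq\mathcal U_+(\mathbf x)$ whenever $a_{\mathbf v}>0$. ∎

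The convergence result of [8] follows, with explicit constants.

**COROLLARY 4.1.** *Let $\tau,\kappa>0$ and $\Gamma=\max_{\mathbf z\in\mathcal F}\|\nabla D(\mathbf z)\|_\infty$. From any feasible starting point, and for any choice of eligible directions, aSMO stops after finitely many iterations at a point $\mathbf x$ with*

$$
\max_{\mathcal F}D-D(\mathbf x)\ \le\ nC\,\tau+n(n+4)\,\Gamma\,\kappa .
$$

*The distance from $\mathbf x$ to the solution set of (1.1)–(1.2) tends to zero as $\tau,\kappa\to0$.*

*Proof.* By (3.5), Theorem 4.1(a) applies to the iterations with $\kappa/2$ in place of $\kappa$, and parts (b) and (c) apply to the output. For the constants, use in Step 2 the set $V$ from the last proof, which has $|V|\le n^2/4+n$. That proof allows $A=2T=nC$, and (3.4) allows $\delta=T$. Every point of $\mathcal F$ has $\ell_1$-norm $2T$, so we may take $G=4T\Gamma$. ∎

## 5 The case $\kappa=0$

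Ordinary SMO stops even with $\kappa=0$, whichever violating pairs are chosen [3, 12]. Pechyony et al. [8] ask whether this proof can be adapted to aSMO. The next example shows that any adaptation must restrict the choice of directions or the starting point. It simulates Euclid's algorithm, a device used by Backman and Huynh [1] for network flows.

**PROPOSITION 5.1.** *There is an SVM+ problem with $n=4$ on which Alg. 1, with $\mathcal U=\mathcal U_+$, $\kappa=0$ and any $0<\tau<1/4$, has an infinite run.*

*Proof.* Let $y=(1,-1,1,-1)$, $C=2$, $\gamma=1$ and $K=0$. Let $K^*_{ij}=1$ for $i,j\le2$, and $K^*_{ij}=0$ otherwise. Then $D=\sum_i\alpha_i-s^2/2$, where $s=\alpha_1+\alpha_2+\beta_1+\beta_2-4$. Choose $r,t\in(0,1/4]$ with $r/t$ irrational, and start from the feasible point

$$
\alpha=(r,t,t,r),\qquad \beta=(21/4,\ 0,\ 0,\ 11/4-2r-2t).
$$

The seventh coordinate of $\mathbf x$ is $\beta_3$. We use only the directions

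$$
\mathbf u=2\mathbf e_7-\mathbf e_1-\mathbf e_2,\qquad \mathbf u'=\mathbf e_1+\mathbf e_4-2\mathbf e_7,\qquad \mathbf u''=\mathbf e_2+\mathbf e_3-2\mathbf e_7 .
$$

They leave $\beta_1,\beta_2$ fixed, so $s\in[5/4,7/4]$ as long as $\alpha_1,\alpha_2\le1/4$. In this range the slope of $D$ is $2s-2>\tau$ along $\mathbf u$, and $2-s>\tau$ along $\mathbf u'$ and $\mathbf u''$. The moves below stay in this range, so each line search runs to the boundary.

Suppose that $\beta_3=0$ and $\alpha_1,\alpha_2\in(0,1/4]$ have irrational ratio. Put $\mu=\min(\alpha_1,\alpha_2)$. A line search along $\mathbf u$ subtracts $\mu$ from both and sets $\beta_3=2\mu$. Next search along $\mathbf u'$ if $\alpha_1$ has become zero, and along $\mathbf u''$ otherwise. This restores the vanished variable to $\mu$ and returns $\beta_3$ to zero. Together the two steps subtract the smaller of $\alpha_1,\alpha_2$ from the larger. Both remain in $(0,1/4]$ with irrational ratio, so the steps can be repeated forever. ∎

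## 6 Conclusions

Averaging over vertices proves both the general convergence theorem for finite witness families and the witness property of the aSMO directions, and it gives an error of order $\tau+\kappa$. When the starting point and the directions are arbitrary, a positive $\kappa$ is necessary for termination. We have not settled whether the particular second-order selection rule of [8] always stops when $\kappa=0$.
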